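\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the growth of maximally informative samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample is maximally informative if the entropy of its frequencies (the relevance) is as large as the entropy of its states (the resolution) allows. We ask whether a sample can remain maximally informative while it is being collected. We consider random subsamples of an arbitrary data set of $M$ points, or up to $M$ independent draws from an arbitrary distribution, with final resolution $\rho\log M$, where $\rho$ is fixed and $M\to\infty$. In the under sampled regime, $1/2<\rho<1$, there is always a sample size at which the expected relevance falls short of the maximum by $(1/e-o(1))\log\log M$, and the constant $1/e$ is optimal. It is attained by Zipf's law with iterated logarithmic corrections, and all optimal sources share one limiting distribution of log-probabilities. Data sets that are themselves maximally informative lose, to leading order, at least $e$ times as much. For $0<\rho\le 1/2$ the optimal constant jumps to one. In both regimes we determine the unavoidable loss up to a bounded error.
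\end{abstract}

\section{Introduction}

Data on a complex system are rarely acquired all at once. Sequences are added to a database, households to a survey, hours to a neural recording. The variables that describe each observation are usually fixed early on, before one knows how many observations there will be. A criterion for choosing them is most useful if its verdict survives the growth of the sample.

Marsili, Mastromatteo and Roudi~\cite{MMR} proposed such a criterion. They measure the information in a sample by the entropy $\hat H[K]$ of the frequencies with which states occur, and they maximize it at a given entropy $\hat H[s]$ of the states. The two entropies are now called relevance and resolution. Treating the number $m_k$ of states seen $k$ times as a real variable, they find power laws $m_k\sim k^{-1-\mu}$ in the under sampled regime. They also read their solutions for different sample sizes as a history, along which $\mu$ decreases towards Zipf's value $\mu=1$, and they compare this history with larger and larger random subsamples of a census.

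That reading raises a question of consistency. The optimum is computed separately for each size, whereas the samples of different sizes all come from one population. Is there any population whose samples are maximally informative at every size? If not, how much has to be given up, and which populations give up the least?

Later work has developed the criterion in other directions. Haimovici and Marsili~\cite{HM} grounded it in model selection and bounded the maximal relevance from below. Refs.~\cite{Cubero,DMX} extended it from samples to distributions, where one maximizes the entropy of the energy $-\log p_s$ and finds an exponential density of states. Ref.~\cite{MR} reviews the subject, and Refs.~\cite{HGP,Mele} test it numerically. Separately, Stumpf, Wiuf and May~\cite{SWM} observed that a subsampled power law is no longer an exact power law, although its tail survives~\cite{LP,SLS}. This leaves open whether some other population stays within a bounded distance of the optimum at all sizes. To our knowledge, no bound valid for all populations has been given, and the best population has not been identified.

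Here we solve this problem when the final sample has $M$ points and resolution $\rho\log M$, with $0<\rho<1$ fixed and $M\to\infty$. The answer is on the scale
\[
\lambda=\log\log M .
\]
This is the scale on which the criterion selects power laws in the first place. As we shall see, for $\rho>1/2$ the maximal relevance is $(1-\rho)\log M+\lambda+O(1)$, and the first term is already achieved by data sets in which almost all points have frequencies of the same order.

Section 2 defines the loss of relevance, and section 3 reduces its study to a variational problem. In section 4 we take $1/2<\rho<1$ and prove that {\em i)} the smallest possible value of the worst expected loss along the way is
\[
\frac{\lambda}{e}-\Big(1-\frac1e\Big)\log\lambda+O(1),
\]
and that {\em ii)} all sources that are optimal to leading order have the same limiting distribution of energies, on a logarithmic scale. In section 5 we find {\em iii)} the leading order trade-off, in the same regime, between the loss at the end and the loss along the way, and we show that {\em iv)} for $\rho\le1/2$ the unavoidable loss is $\lambda-\log\lambda+O(1)$. Two sampling estimates are proved in the Appendix.

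\section{The setup}

Consider a sample of $n$ points, in which state $s$ occurs $K_s$ times and $m_k$ states occur $k$ times. Pick one of the points uniformly at random. Its frequency $K$ has distribution $\hat P(k)=km_k/n$. A hat denotes an entropy with respect to this choice of a point, the sample being fixed. With natural logarithms and $t=\log n$,
\begin{equation}
\hat H[K]=-\sum_k\hat P(k)\log\hat P(k),\qquad
\hat H[s]=t-L,\qquad L=\sum_k\hat P(k)\log k .
\end{equation}
Let $H^*_n(h)$ be the largest relevance of a sample of size $n$, with integer $m_k$, whose resolution is within $2$ of $h$.\footnote{A tolerance is needed because the exact value of $\hat H[s]$ imposes accidental arithmetic constraints on $m_k$. Any larger constant gives the same results.} The {\em loss} of the sample is
\begin{equation}
\Delta_n=H^*_n(\hat H[s])-\hat H[K]\ \ge 0 .
\end{equation}

One may also ask how far $\hat P$ is from the power law $k^{-\mu}/\zeta(\mu)$ that fits it best. The Kullback-Leibler divergence between them is
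\[
D_n=\inf_{\mu>1}\{\mu L+\log\zeta(\mu)\}-\hat H[K]\ \ge0 .
\]
Its positivity is the usual maximum entropy property of power laws~\cite{Visser}. Since $\max\{1,(\mu-1)^{-1}\}\le\zeta(\mu)\le1+(\mu-1)^{-1}$, we have
\begin{equation}\label{KL}
D_n=\varphi(L)-\hat H[K]+O(1),\qquad \varphi(L)=L+\log(1+L).
\end{equation}

\subsection{Sources}

Fix a horizon $M$, and write $T=\log M$ and $\lambda=\log T$. We consider two kinds of {\em source} of samples of size $n\le M$.
\begin{itemize}
\item A data set of $M$ individuals, $N_s$ of which are in state $s$, is sampled uniformly without replacement. We put $p_s=N_s/M$. This is the census experiment of Ref.~\cite{MMR}. Nothing is assumed on how the data set came about.
\item Points are drawn independently from an arbitrary discrete distribution $p_s$, such as the Gibbs distribution of Ref.~\cite{MMR}.
\end{itemize}
All our theorems hold for each of the two kinds separately.

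The energy of a state is $E_s=\min\{-\log p_s,T\}$, and the resolution of the source is $\sum_sp_sE_s$. For a data set this is its own $\hat H[s]$. For independent draws it is within $\log 3$ of the expected $\hat H[s]$ at $n=M$, by Eq.~(\ref{couple}) below. Let $\mathcal S_M(\rho)$ be the class of sources, of the kind considered, whose resolution is within $2$ of $\rho T$. We judge a source by its worst expected loss
\begin{equation}
W=\max_{n\le M}\E\,\Delta_n .
\end{equation}
Throughout, $M$ is large. Constants $C$ and $O(1)$ may depend on the fixed parameters $\rho,\epsilon,r$, but never on $M$, $n$ or the source.

\subsection{The spectrum of a source}

Group the states into shells $\lfloor E_s\rfloor=j$, and let $\pi_j$ be the probability of shell $j$. We call $f(x)=\pi_{\lfloor x\rfloor}$ the {\em spectrum}. It is a probability density on $[0,T+1]$, with $f\le1$. A variable $X$ with this density can be coupled to a state $S$ drawn from $p$ so that $|X-E_S|\le1$. For real $t\ge0$ define
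\begin{equation}
q(t)=\int_0^tf,\qquad \ell(t)=\int_0^tq=\E(t-X)_+,\qquad \Sigma(t)=-\int_0^tf\log f ,
\end{equation}
and
\begin{equation}\label{defd}
d(t)=\log\big(1+\ell(t)\big)-\Sigma(t).
\end{equation}
For another density $g\le1$ we write $\ell_g,\Sigma_g,d_g$. Note that $\Sigma$ is non-decreasing and that $|d'|\le1$.

Loosely speaking, a sample of size $e^t$ has uncovered the spectrum up to energy $t$. Then $q$ is the weight of the states that are seen repeatedly, $\ell$ is the mean log-frequency, and $\Sigma$ is the uncovered part of the entropy of the energy studied in Refs.~\cite{Cubero,DMX}. The next section shows that $d$ controls the loss.

\section{Learning from a growing sample}

The first estimate limits the relevance that a spectrum can produce.

\begin{lemma}\label{upper}
For every source and every $n\le M$, with $t=\log n$,
\begin{align}
\E|L-\ell(t)|&\le C,\label{a}\\
\E\big(\hat H[K]-\ell(t)-\Sigma(t)\big)_+&\le C,\label{b}\\
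\E\hat H[K]&\le\E\min\{X,(t-X)_+\}+\log(1+t)+C.\label{c}
\end{align}
\end{lemma}

The second provides a single data set that makes good use of a prescribed spectrum at all sample sizes.

\begin{lemma}\label{build}
Fix $\epsilon>0$ and let $M\ge M_0(\epsilon)$. Let $g\le1$ be a probability density supported in $[\epsilon T,T-3]$. There is a data set of size $M$, with resolution within $2$ of the mean of $g$, with the following property. Whether it is sampled with or without replacement, for all $n\le M$ we have $\E|L-\ell_g(t)|\le C$ and
\begin{equation}\label{low}
\E\hat H[K]\ge\int_0^tg(x)\min\{x,\ t-x-\log g(x)\}\,dx-C .
\end{equation}
\end{lemma}

Both are proved in the Appendix. Sampling the data set with replacement gives a source of the second kind, so each construction below serves for both kinds.

\subsection{Most informative samples}

We first locate the maximal relevance, with the integer constraint included.

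\begin{lemma}\label{front}
Let $h=t-L$ be the resolution of some sample of size $n$, and fix $0<\epsilon<1/2$. Then
\begin{align}
H_n^*(h)&\le\min\{h,\varphi(L)\}+C,\label{f0}\\
H_n^*(h)&\ge\min\{h,L\}-C&&\text{if } h\ge\epsilon t,\label{f1}\\
H_n^*(h)&\ge\varphi(L)-C&&\text{if } h\ge(\tfrac12+\epsilon)t.\label{f2}
\end{align}
\end{lemma}

\begin{proof}
The upper bound follows from $\hat H[K]\le\hat H[s]$ and from Eq.~(\ref{KL}), as in Ref.~\cite{MMR}. The lower bounds are trivial for bounded $L$, so assume that $L$, and hence $t$, is large. Apply Lemma~\ref{build} with $M=n$, taking the whole data set as the sample. A uniform $g$ on $[h-\frac12,h+\frac12]$ gives Eq.~(\ref{f1}). For Eq.~(\ref{f2}), take $g$ uniform on $[h-\epsilon L,h+\epsilon L]$. Since $t\ge2L$, on this interval
\[
2x-t\ge2\epsilon t-2\epsilon L\ge2\epsilon L\ge\log(2\epsilon L)=-\log g(x).
\]
The minimum in Eq.~(\ref{low}) is then its second term, and the integral is $L+\log(2\epsilon L)$.
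\end{proof}

The two data sets in this proof are those compared in the Introduction. A narrow spectrum yields relevance $L$, and a broad one adds $\log L$.

\subsection{The loss in the under sampled regime}

\begin{lemma}\label{red}
Fix $0<\epsilon<1/2$. For every source and every $n\le M$ such that $\ell(t)\le(\frac12-\epsilon)t+3$,
\begin{equation}\label{reduction}
\E\big(d(t)-\Delta_n\big)_+\le C,\qquad \E|\Delta_n-D_n|\le C .
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be the event $L>(1-\epsilon)t/2$. Eq.~(\ref{a}) and Markov's inequality give $t\,P\{A\}\le C$. The quantity $|H_n^*(\hat H[s])-\varphi(L)|$ is at most $2t$ on $A$, and at most $C$ outside $A$ by Lemma~\ref{front}. So its expectation is bounded, and Eq.~(\ref{KL}) gives the second claim. Since $\varphi$ is Lipschitz, Eq.~(\ref{a}) also gives $\E|H_n^*(\hat H[s])-\varphi(\ell(t))|\le C$. Combining this with Eq.~(\ref{b}) gives the first claim.
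\end{proof}

Now let $1/2<\rho<1$ and take a source in $\mathcal S_M(\rho)$. Then $|\ell(T)-(1-\rho)T|\le3$. Since $\ell$ is convex and $\ell(0)=0$, we have $\ell(t)\le(1-\rho)t+3$ on $[0,T]$, so Lemma~\ref{red} applies to every $n\le M$. Every point of $[0,T]$ is within $\log2$ of some $\log n$. Therefore
\begin{equation}\label{WR}
W\ge R-C,\qquad R=\max_{0\le t\le T}d(t)\ge0 .
\end{equation}
By the second bound in Eq.~(\ref{reduction}), all our results for $\rho>1/2$ remain true if the loss is replaced by the divergence $D_n$ from the best power law.

For a converse, put
\begin{equation}\label{w}
w=\epsilon T,\qquad \epsilon=\tfrac18\min\{\rho-\tfrac12,\,1-\rho\}.
\end{equation}
Let $g$ be a density with mean $\rho T$, supported in an interval of length $2w$, with $T^{-2}\le g\le1$ on its support. There $2x-t\ge12\epsilon T\ge-\log g$ for all $t\le T$. So the integral in Eq.~(\ref{low}) is $\ell_g(t)+\Sigma_g(t)$. By Eq.~(\ref{f0}), Lemma~\ref{build} then provides a source in $\mathcal S_M(\rho)$ with
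\begin{equation}\label{conv}
\E\Delta_n\le d_g(t)+C\qquad\text{for all }n\le M .
\end{equation}

Summarizing, up to a bounded error we have to choose a density that keeps $d$ small for all $t$ at once.

\section{Most informative sources}

To see what is in conflict, take a flat spectrum of large width $v$. This is Zipf's law over a range $e^v$ of frequencies~\cite{MoraBialek}. Once it is fully uncovered, $d(T)=\lambda-\log v+O(1)$, so the final sample calls for a large $v$. But when only a fraction $q=1/\log v$ is uncovered, $\ell=q^2v/2$ and $\Sigma=1$, so $d=\log v-O(\log\log v)$. At this stage a few large frequencies lower the resolution, while most points are still singletons and add little relevance. The best compromise is $v\approx\sqrt T$, with a loss of about $\lambda/2$.

One can do better with a spectrum that is narrow where it is first uncovered and that broadens progressively.

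\begin{theorem}\label{main}
Fix $1/2<\rho<1$. As $M\to\infty$,
\begin{equation}\label{value}
\inf_{\mathcal S_M(\rho)}W=\frac\lambda e-\Big(1-\frac1e\Big)\log\lambda+O(1).
\end{equation}
\end{theorem}

The next two subsections prove the lower and the upper bound.

\subsection{A sum rule for the loss}

Let $y=\log(1+\ell)=\Sigma+d$, so that $y'=qe^{-y}$ and $y(T)=\lambda+O(1)$. For all $A>0$,
\begin{equation}\label{young}
-f\log f\le f\log A+1/A ,
\end{equation}
because $\log u\le u$ for $u=1/(fA)$. Where $q>0$ we choose $A=\lambda/y'=\lambda e^y/q$, and we obtain
\[
\Sigma'\le f\,(\Sigma+d+\log\lambda-\log q)+y'/\lambda .
\]
Where $q=0$, both $f$ and $\Sigma'$ vanish almost everywhere. Now multiply by $e^{-q}$ and integrate, using $q'=f$, $-\int_0^1\log q\,dq=1$ and $y(T)\le2\lambda$. For $0\le t_1\le t_2\le T$ and $q_i=q(t_i)$ this gives
\begin{equation}\label{gron}
\Sigma(t_2)\le e^{q_2-q_1}\Sigma(t_1)+\int_{t_1}^{t_2}e^{q_2-q(t)}\big(d(t)+\log\lambda\big)f(t)\,dt+3e .
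\end{equation}
Taking $t_1=0$ and $t_2=T$, we find that every source in $\mathcal S_M(\rho)$ satisfies
\begin{equation}\label{sumrule}
d(T)+\int_0^Te^{q(T)-q(t)}\,d(t)f(t)\,dt\ \ge\ \lambda-(e-1)\log\lambda-C .
\end{equation}
So the loss can be moved from one sample size to another, but this weighted total is bounded below. The weights add up to $e^{q(T)}\le e$. Hence $eR\ge\lambda-(e-1)\log\lambda-C$, and Eq.~(\ref{WR}) gives the lower bound in Theorem~\ref{main}.

This loss is not due to rare samples. By Eq.~(\ref{reduction}), each source has a size $n$ at which $\Delta_n$ lies more than $u$ below the right hand side of Eq.~(\ref{value}) with probability at most $C/u$, for all $u>0$.

\subsection{The optimal source}

The sum rule suggests spreading the loss evenly.\footnote{Equalizing a loss over all stopping times is a familiar device in the analysis of online algorithms, where it also produces the number $e$~\cite{KMMO}.} With $w$ as in Eq.~(\ref{w}), define $u_0$ by $\log(\lambda u_0)=e^{-1}\log(\lambda w)$, and let
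\begin{equation}\label{opt}
g(x_0+u)=\frac1{u\log(\lambda u)},\qquad u_0\le u\le w .
\end{equation}
The total mass is $\log\log(\lambda w)-\log\log(\lambda u_0)=1$. We choose $x_0$ so that the mean is $\rho T$. Then Eq.~(\ref{conv}) applies.

For large $M$ we have $\log(\lambda u)\ge\lambda/e$ on the support, so $-\log g\ge\log(\lambda u)-1$. Hence, for $u_0\le u\le w$,
\[
\Sigma_g(x_0+u)\ge\log(u/u_0)-1,\qquad 1+\ell_g(x_0+u)\le1+u-u_0\le u ,
\]
and $d_g\le\log u_0+1$. Below the support $d_g=0$. Above it,
\[
d_g\le\log(1+T)-\log(w/u_0)+1\le\log u_0+C .
\]
Finally, $\log u_0=e^{-1}(\lambda+\log\lambda)-\log\lambda+O(1)$. This completes the proof of Theorem~\ref{main}.

\subsection{Criticality and corrections to Zipf's law}

The data set built on Eq.~(\ref{opt}) has a simple rank plot. Away from the two ends of the support, a state of energy $x$ has rank $i$ of order $g(x)e^x$. Its probability is therefore, within constant factors,
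\begin{equation}\label{rank}
p_i\asymp\frac1{i\,\log(i/i_0)\,\log\log(i/i_0)},\qquad i_0=e^{x_0}.
\end{equation}
This is Zipf's law, with the same kind of corrections as in Rissanen's universal prior on the integers~\cite{Rissanen}. On a logarithmic scale of energies, this shape is forced.

\begin{theorem}\label{rigid}
Fix $1/2<\rho<1$, and consider sources in $\mathcal S_M(\rho)$ with $W=(1/e+o(1))\lambda$ as $M\to\infty$. Then there are numbers $x_0=x_0(M)$ such that
\begin{equation}
\sum_{s:\ E_s\le x_0+T^a}p_s\ \longrightarrow\ 1+\log a\qquad\text{for all }1/e\le a\le1 .
\end{equation}
\end{theorem}

\begin{proof}
Put $z=\Sigma+R+\log\lambda$, so that $z\ge y$. Replacing $d$ by $R$ in Eq.~(\ref{gron}) gives
\begin{equation}\label{z}
z(t_2)\le e^{q_2-q_1}z(t_1)+3e .
\end{equation}
By Eq.~(\ref{WR}), $z(0)\le(1/e+o(1))\lambda$, whereas $z(T)\ge\lambda-C$. Applying Eq.~(\ref{z}) to $[0,t]$ and to $[t,T]$, we get
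\[
z(t)/\lambda=e^{q(t)-1}+o(1)\quad\text{uniformly in }t\le T,\qquad q(T)\to1 .
\]
Eq.~(\ref{sumrule}) gives $\int_0^T(R-d)f\le eR-\lambda+O(\log\lambda)=o(\lambda)$, and the integrand is non-negative. Since $z-y=R-d+\log\lambda$, it follows that
\[
y(X)/\lambda-e^{U-1}\to0\quad\text{in probability},
\]
where $U=q(X)$ is uniform on $[0,1]$.

Choose $x_0$ with $q(x_0)=1/\lambda$. Then $y(x_0)\le z(x_0)=(1/e+o(1))\lambda$. As $e^{U-1}>1/e$ almost surely, with probability tending to one we have $X>x_0$ and $\ell(X)\ge2\ell(x_0)$. Beyond $x_0$ the slope of $\ell$ lies between $1/\lambda$ and $1$, so on this event
\[
\ell(X)/2\le X-x_0\le\lambda\,\ell(X).
\]
Thus $\lambda^{-1}\log(X-x_0)$ converges in law to $e^{U-1}$, whose distribution function is $1+\log a$. The same holds with $E_S$ in place of $X$, because $|X-E_S|\le1$.
\end{proof}

In particular, the energy of an optimal source has mean $\rho T+O(1)$ and variance $T^{2-o(1)}$. The ratio of variance to mean, which plays the role of a specific heat, diverges. In this sense~\cite{MoraBialek} the optimal sources are critical. Yet their energies have no single scale: each range $[T^a,T^{a'}]$ above $x_0$, with $1/e\le a<a'\le1$, carries a finite weight $\log(a'/a)$.

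\section{Applications}

The same tools answer two further questions on the picture of Ref.~\cite{MMR}.

\subsection{Subsamples of a most informative sample}

What is the cost of insisting on a nearly optimal final sample?

\begin{theorem}\label{trade}
Fix $1/2<\rho<1$ and $1/e\le r\le1$. Sources in $\mathcal S_M(\rho)$ with $W\le(r+o(1))\lambda$ satisfy
\begin{equation}
\E\Delta_M\ge(r-1-\log r-o(1))\,\lambda .
\end{equation}
Conversely, there are sources in $\mathcal S_M(\rho)$ with $W\le r\lambda+C$ and $\E\Delta_M\le(r-1-\log r)\lambda+C$.
\end{theorem}

\begin{proof}
Let $t_1$ be the first point of $[0,T]$ where $q=\log(1/r)$, or $t_1=T$ if there is none. Eq.~(\ref{gron}) on $[0,t_1]$ and Eq.~(\ref{WR}) give
\[
\Sigma(t_1)\le(1/r-1)(R+\log\lambda)+3e\le(1-r+o(1))\lambda .
\]
The interval $[t_1,T]$ has mass at most $1+\log r$. So Eq.~(\ref{young}) with $A=T$ gives $\Sigma(T)-\Sigma(t_1)\le(1+\log r)\lambda+1$. The first claim follows from $\E\Delta_M\ge d(T)-C\ge\lambda-\Sigma(T)-C$.

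For the converse, apply Eq.~(\ref{conv}) to
\[
g(x_0+u)=\begin{cases}1/(u\log u),&w^r\le u\le w,\\ (1+\log r)/w,&w<u\le2w,\end{cases}
\]
with $x_0$ fixed by the mean. On the first piece $\Sigma_g\ge\log u-r\log w$ and $1+\ell_g\le u$, so $d_g\le r\log w$. Beyond it, $d_g\le\log(1+T)-(1-r)\log w\le r\lambda+C$. The second piece adds at least $(1+\log r)\log w$ to $\Sigma_g(T)$, which gives the bound on $d_g(T)$.
\end{proof}

The function $r-1-\log r$ vanishes only at $r=1$. Therefore data sets in $\mathcal S_M(\rho)$ with $\Delta_M=o(\lambda)$, and in particular the maximally informative ones, have $W\ge(1-o(1))\lambda$. At some size, their random subsamples lose as much as the whole advantage that a power law has over a narrow distribution at size $M$.

\subsection{Sampling up to the peak of the relevance}

By Lemma~\ref{front}, the peak of the curve of maximal relevance lies at resolution $(\frac12+o(1))\log n$. For $\rho\le1/2$ the growing sample reaches this peak, where Ref.~\cite{MMR} locates Zipf's law. This turns out to rule out broad spectra.

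\begin{theorem}\label{cusp}
Fix $0<\rho\le1/2$. As $M\to\infty$,
\begin{equation}
\inf_{\mathcal S_M(\rho)}W=\lambda-\log\lambda+O(1).
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound we may assume $W\le\lambda$. Let $\bar x=\E X=\rho T+O(1)$, and take first $n=\lfloor M^{2\rho}\rfloor$, so that $t=2\bar x+O(1)$. Then
\[
\frac{\rho t}2\le\frac{t\bar x}{T+1}\le\E\min\{X,t\}=t-\ell(t)\le\bar x\le\ell(t)+C .
\]
By Eq.~(\ref{a}), the event $\hat H[s]<\rho t/4$ has probability at most $C/t$. So Eqs.~(\ref{f1}) and (\ref{a}) give $\E H_n^*(\hat H[s])\ge\E\min\{X,t\}-C$. Subtracting Eq.~(\ref{c}),
\[
\E\big(2\min\{X,t\}-t\big)_+\le W+\log(1+t)+C\le C\lambda .
\]
Since $X\le T+1\le Ct$, this implies $\E(X-t/2)_+\le C\lambda$, and hence
\[
\E|X-\bar x|=2\,\E(X-\bar x)_+\le C\lambda .
\]
At a given mean absolute deviation, the two-sided exponential has the largest differential entropy. Hence, everywhere, $\Sigma\le\log(2e\,\E|X-\bar x|)\le\log\lambda+C$. Now take $n=\lfloor M^{3\rho/2}\rfloor$. For this size $\ell(t)=t/3+O(\lambda)$, so Lemma~\ref{red} applies and gives $W\ge d(t)-C\ge\lambda-\log\lambda-C$.

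For the upper bound, put $h=\rho T$ and $v=\lambda/2$. Apply Lemma~\ref{build} to the uniform density $g$ on $[h-v/2,h+v/2]$. If $t\le2h-v-\log v$, the minimum in Eq.~(\ref{low}) is its second term, and Eq.~(\ref{f0}) gives $\E\Delta_n\le d_g(t)+C$. Here $d_g\le\log(1+v)$ for $t\le h+v/2$, and $d_g\le\log(1+T)-\log v$ afterwards. If $t>2h-v-\log v$, the whole support lies below $t$ and the minimum is at least $h-3v/2$. Eq.~(\ref{f0}) gives $\E H_n^*(\hat H[s])\le t-\ell_g(t)+C=h+C$, so $\E\Delta_n\le3\lambda/4+C$. In all cases $\E\Delta_n\le\lambda-\log\lambda+C$.
\end{proof}

\section{Discussion}

When the final resolution is a fixed fraction of $\log M$, the maximally informative samples of different sizes cannot be approximated, with a bounded loss, by the samples of a single source. A choice of variables that is optimal for one amount of data is necessarily suboptimal for another. In the under sampled regime, the best compromise is still of Zipf's type, with the corrections of Eq.~(\ref{rank}). If the sample has to reach the peak of the relevance, the best compromise instead confines most of the energies to a window of order $\log\log M$.

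It is useful to compare this with the other way of moving along the curve, that of merging states at a fixed sample size. With real $m_k$ and no cutoff on $k$, this is free. Let $\mu>\mu'>1$, put $a=\mu-\mu'$, and let $J_a(b)=b^a\prod_{p|b}(1-p^{-a})$, where $p$ runs over primes. For each $b\ge1$, merge in groups of $b$ a fraction $J_a(b)b^{-\mu}\zeta(\mu)/\zeta(\mu')$ of the states of each frequency. Since $\sum_{b|k}J_a(b)=k^a$, these fractions add up to one, and $\hat P(k)=k^{-\mu}/\zeta(\mu)$ becomes $k^{-\mu'}/\zeta(\mu')$. This is a form of the classical infinite divisibility of the zeta distribution~\cite{LinHu}. The obstruction we found thus concerns the accumulation of data.

Two limits of our results should be kept in mind. First, they are asymptotic. For a million points $\lambda$ is about $2.6$, so there is no conflict with the approximate agreement that Ref.~\cite{MMR} reports for cities, and a comparison with data would need the bounded terms that we have not computed. Second, $D_n$ measures the fit of the whole distribution of frequencies, singletons included. A large $D_n$ is compatible with a tail that remains a power law, as in Refs.~\cite{LP,SLS}.

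\appendix

\section{How much relevance does a spectrum deliver?}

In this appendix we prove Lemmas~\ref{upper} and~\ref{build}. We count frequencies band by band, as is also done in the study of profile entropy~\cite{HO}.

\subsection{Proof of Lemma~\ref{upper}}

Let $S$ and $K$ be the state and the frequency of a point picked uniformly from the random sample. Then $S$ has law $p$, and
\[
P\{K=k\,|\,S=s\}=kP\{K_s=k\}/(np_s).
\]
Put $b=\max\{1,np_s\}=e^{(t-E_s)_+}$. Given $S=s$, each other point is in state $s$ with probability at most $p_s$, so $\E[K|S=s]\le2b$. Also, $\E[1/K\,|\,S=s]=P\{K_s\ge1\}/(np_s)\le1/b$. Hence $\E[K/b+b/K\,|\,S=s]\le3$, and Jensen's inequality gives
\begin{equation}\label{couple}
\E\big|\log K-(t-E_S)_+\big|\le\log3 .
\end{equation}

Next, let $B$ be any function of the state. The increments of $k\log k$ for $k\le n$ lie in $[0,1+t]$. So replacing one point changes $\hat H[B]$ by at most $(1+t)/n$. Reveal the points one at a time. The increments of the resulting martingale obey the same bound. This also holds without replacement, because two possible outcomes of a draw are related by exchanging two individuals, which alters the sample by at most one point. Therefore
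\begin{equation}\label{var}
{\rm Var}\,\hat H[B]\le(1+t)^2/n\le2 .
\end{equation}
Eq.~(\ref{couple}) gives $\E L=\E\log K=\ell(t)+O(1)$. Together with Eq.~(\ref{var}) for $B=S$, this proves Eq.~(\ref{a}).

From now on let
\[
\tau=\lfloor t\rfloor,\qquad B=\min\{\lfloor E_S\rfloor,\tau\},\qquad J=\lfloor\log K\rfloor,\qquad Z=J+B-\tau .
\]
By Eq.~(\ref{couple}), the integer $Z$ satisfies $\E|Z|\le2+\log3$, so its entropy is bounded. By concavity of the entropy,
\begin{equation}\label{Z}
\E\hat H[Z]\le H[Z]\le C,\qquad \E\hat H[B]\le H[B]\le\Sigma(t)+1/e .
\end{equation}
At most $e^{j+1}$ values of $K$ have $J=j$. Thus, in every sample,
\[
\hat H[K]\le\hat H[J]+L+1\le\hat H[B]+\hat H[Z]+L+1 .
\]
Eq.~(\ref{b}) now follows from Eqs.~(\ref{a}), (\ref{var}) and (\ref{Z}).

Finally, a sample contains at most $ne^{-j}$ states with $J=j$, and $J$ takes at most $1+t$ values. So at most $\min\{e^{j+1},ne^{-j}\}$ values of $K$ occur with $J=j$, and
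\[
\hat H[K]\le\log(1+t)+1+\sum_k\hat P(k)\min\{\log k,\,t-\log k\}.
\]
The function $\min\{u,t-u\}$ is Lipschitz, and at $u=(t-X)_+$ it equals $\min\{X,(t-X)_+\}$. So Eq.~(\ref{couple}) yields Eq.~(\ref{c}). \qed

\subsection{Proof of Lemma~\ref{build}}

The idea is to spread the sizes $N_s$ evenly within each shell, so that few states share a frequency, whatever the size of the sample.

\paragraph{The data set.} Let $g_j=\int_j^{j+1}g$ and $a_j=Me^{-j}$. If $g_j>0$, then $\epsilon T-1\le j\le T-3$. For each such $j$, create states of sizes
\[
N_{j,i}=\big\lfloor a_j(1+\{i\sqrt2\})/2\big\rfloor,\qquad i=1,\dots,I_j ,
\]
where braces denote the fractional part. Here $I_j\ge0$ is the largest number for which these sizes add up to at most $Mg_j$. All remaining individuals are singletons.

Since $a_j\ge e^3$, the sizes lie in $(a_j/e,a_j]$. So these states form shell $j$, and $g_j-e^{-j}\le\pi_j\le g_j$. The singletons lie in shell $\lfloor T\rfloor$ and have total weight at most $5M^{-\epsilon}$. Therefore the resolution differs from the mean of $g$ by at most $1+o(1)$, and $\ell$ differs from $\ell_g$ by at most $1+o(1)$. With Eq.~(\ref{a}), this proves all the claims except Eq.~(\ref{low}).

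\paragraph{Sizes are evenly spread.} If $c$ is the integer nearest to $i\sqrt2$, then $|i\sqrt2-c|=|2i^2-c^2|/(i\sqrt2+c)\ge1/(4i)$. So the $I_j$ fractional parts are at least $1/(4I_j)$ apart. Also $I_j\le eM\pi_j/a_j$. It follows that any $u$ consecutive integers contain $N_{j,i}$ for at most
\[
1+8I_ju/a_j\le1+\nu_ju,\qquad \nu_j=8e\,\pi_je^{2j}/M ,
\]
values of $i$. Let $\gamma$ be a unimodal function on the integers, with values in $[0,1]$. Its upper level sets are intervals, and integrating over the level gives
\begin{equation}\label{even}
\sum_i\gamma(N_{j,i})\le1+\nu_j\sum_N\gamma(N).
\end{equation}

\paragraph{Few states share a frequency.} Condition on $S=s$, in a shell $j<\tau$, and on $K=k$. The $n'=n-k$ points that are not in state $s$ form a sample from the other $M'=M-N_s$ individuals. For $0\le N\le M'$, let $\gamma(N)$ be the probability that a state of size $N$ occurs exactly $k$ times among them, and let $\gamma=0$ elsewhere. If $k>n'$ then $\gamma$ vanishes. Otherwise $n'\ge n/2$, and
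\[
\gamma(N)=\binom Nk\binom{M'-N}{n'-k}\Big/\binom{M'}{n'}
\quad\text{or}\quad
\gamma(N)=\binom{n'}k\Big(\frac N{M'}\Big)^k\Big(1-\frac N{M'}\Big)^{n'-k},
\]
without or with replacement. Both are log-concave in $N$, hence unimodal. The first sums to $(M'+1)/(n'+1)$ by Vandermonde's identity. The sum of the second is at most its maximum plus its integral, hence at most $1+M'/(n'+1)$. In both cases $\sum_N\gamma(N)\le3M/n$.

Let $m$ be the number of states in the shell of $S$, including $S$, that occur exactly $K$ times. Eq.~(\ref{even}) and the earlier bound on $\E[K|S]$ give, for $j<\tau$,
\begin{equation}\label{coll}
\E[m\,|\,B=j]\le C\big(1+\pi_je^{2j-t}\big),\qquad \E[K\,|\,B=j]\le2e^{t-j}.
\end{equation}

\paragraph{The relevance.} Since $B$ is determined by $K$ and $Z$, we have $\hat H[K]\ge\hat H[K,B]-\hat H[Z]$. When $B<\tau$, the fraction of points that share the values $(K,B)$ is $Km/n$. Points with $B=\tau$ contribute a non-negative amount to $\hat H[K,B]$, which we drop. Eqs.~(\ref{Z}) and (\ref{coll}) and Jensen's inequality give
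\[
\E\hat H[K]\ge\sum_{j<\tau}\pi_j\Big[j-\log\big(1+\pi_je^{2j-t}\big)\Big]-C\ge\sum_{j<\tau}\psi_j(\pi_j)-C,
\]
where $\psi_j(u)=u\min\{j,\,t-j-\log u\}$.

For $j<\tau$, the weights $\pi_j$ and $g_j$ differ only if $j\ge\epsilon T-1$, and then by at most $e^{-j}$. Replacing $\pi_j$ by $g_j$ therefore changes the sum by $O(TM^{-\epsilon})$. The function $\psi_j$ is a minimum of concave functions, so
\[
\psi_j(g_j)\ge\int_j^{j+1}\psi_j(g(x))\,dx\ge\int_j^{j+1}g(x)\min\{x,\,t-x-\log g(x)\}\,dx-g_j .
\]
The part of the integral in Eq.~(\ref{low}) over $[\tau,t]$ is at most $1+1/e$. Summing over $j<\tau$ proves Eq.~(\ref{low}). \qed

\begin{thebibliography}{99}

\bibitem{MMR} M. Marsili, I. Mastromatteo and Y. Roudi, On sampling and modeling complex systems, J. Stat. Mech. (2013) P09003; arXiv:1301.3622.

\bibitem{HM} A. Haimovici and M. Marsili, Criticality of mostly informative samples: a Bayesian model selection approach, arXiv:1502.00356.

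\bibitem{Cubero} R. J. Cubero, J. Jo, M. Marsili, Y. Roudi and J. Song, Statistical criticality arises in most informative representations, arXiv:1808.00249.

\bibitem{DMX} O. Duranthon, M. Marsili and R. Xie, Maximal relevance and optimal learning machines, arXiv:1909.12792.

\bibitem{MR} M. Marsili and Y. Roudi, Quantifying relevance in learning and inference, Phys. Rep. 963 (2022) 1; arXiv:2202.00339.

\bibitem{HGP} R. Holtzman, M. Giulini and R. Potestio, Making sense of complex systems through resolution, relevance, and mapping entropy, arXiv:2203.00100.

\bibitem{Mele} M. Mele, D. Campos Moreno and R. Potestio, The bliss of dimensionality: how an unsupervised criterion identifies optimal low-resolution representations of high-dimensional datasets, arXiv:2603.05214.

\bibitem{SWM} M. P. H. Stumpf, C. Wiuf and R. M. May, Subnets of scale-free networks are not scale-free: sampling properties of networks, Proc. Natl. Acad. Sci. USA 102 (2005) 4221.

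\bibitem{LP} A. Levina and V. Priesemann, Subsampling scaling: a theory about inference from partly observed systems, arXiv:1701.04277.

\bibitem{SLS} S. Sormunen, L. Leskel\"a and J. Saram\"aki, Distinguishing subsampled power laws from other heavy-tailed distributions, arXiv:2404.09614.

\bibitem{Visser} M. Visser, Zipf's law, power laws, and maximum entropy, arXiv:1212.5567.

\bibitem{MoraBialek} T. Mora and W. Bialek, Are biological systems poised at criticality?, J. Stat. Phys. 144 (2011) 268.

\bibitem{KMMO} A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki, Competitive randomized algorithms for nonuniform problems, Algorithmica 11 (1994) 542.

\bibitem{Rissanen} J. Rissanen, A universal prior for integers and estimation by minimum description length, Ann. Statist. 11 (1983) 416.

\bibitem{LinHu} G. D. Lin and C.-Y. Hu, The Riemann zeta distribution, Bernoulli 7 (2001) 817.

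\bibitem{HO} Y. Hao and A. Orlitsky, Profile entropy: a fundamental measure for the learnability and compressibility of distributions, Advances in Neural Information Processing Systems 33 (2020).

\end{thebibliography}

\end{document}
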